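# One Coefficient Is Almost as Hard as All: Label Complexity of Active Semi-supervised Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active semi-supervised methods estimate the full-data fit of a possibly misspecified logistic model from all covariates in a pool and $n$ chosen labels. Often only one of the $p$ coefficients is of interest. For least squares, it can be estimated with error $n^{-1/2}$ in any dimension. We show that for logistic regression, on the worst well-conditioned pool, one coefficient is almost as hard as the whole vector. For bounded fits and large $p$, the minimax error over all adaptive sampling schemes and all estimators is $\min\{1,\sqrt{p/n}\}$, up to a factor $2^{O(\log^* p)}$. The hard pool depends on $n$. We also locate the budget at which the difficulty ends. If squared covariate norms are at most $\Lambda$, where $\Lambda\ge Cp$, the minimax error is at least $p^{1/4}/\sqrt n$ for $p\le n\le c\Lambda\log p$, and has order $1/\sqrt n$ for $n\ge C\Lambda\log p$. The main proof builds a pool whose logistic fit decodes a nested secret-sharing scheme.

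## 1 Introduction

When outcomes are expensive, an analyst may hold the covariates of a large pool but afford only a few labels. Lee *et al.* [2024] use these labels to estimate $\hat\beta_f$, the fit that a binary regression model would have on the fully labeled pool. The model may be wrong, and it is used because its coefficients are interpretable. They combine active sampling, corrective weights and imputation in an augmented estimating equation. Their theory is for fixed dimension $p$, and they note that its assumptions can fail when covariates outnumber observations.

This leaves a basic question: how many labels does it take to learn one coefficient? Estimating the whole vector gives error $\sqrt{p/n}$, but there are good reasons to expect much better. Each coordinate of the estimating function can be estimated at rate $n^{-1/2}$ in any dimension. The nonlinear part of the equation involves no outcomes, so the pool determines it exactly. Moreover, the learner may choose each label after seeing the earlier ones.

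We prove that, in the worst case, these advantages together gain almost nothing. Our results concern well-conditioned pools, bounded full-data fits and $p$ above an absolute constant. The contributions are the following.

1. For every budget $n$, we construct a pool on which every active procedure has worst-case error at least $2^{-O(\log^*p)}\min\{1,\sqrt{p/n}\}$ for one specified coefficient. Here $\log^*p$ is the number of logarithms needed to bring $p$ down to one. Uniform sampling attains $O(\min\{1,\sqrt{p/n}\})$ for the entire vector.
2. The obstruction occurs even when all squared covariate norms are $O(p)$. For every fixed $k$, a sufficiently small constant error requires $\Omega(p/\log\cdots\log p)$ labels, with $k$ logarithms.
3. When squared covariate norms are at most $\Lambda\ge Cp$, the budget at which the root-$n$ rate begins has order $\Lambda\log p$.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 states the results. Section 5 describes the hard pools and a root-$n$ algorithm. Section 6 discusses limitations, and Section 7 contains the proofs.

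## 2 Related Works

### 2.1 Unbiased Active Learning and Optimal Subsampling

Farquhar *et al.* [2021] remove the bias of active selection from risk estimates. Zrnic and Candès [2024] and Wu *et al.* [2026] combine active sampling with predictions to obtain valid inference. Wang *et al.* [2018] and Zhang *et al.* [2021] optimize sampling probabilities for generalized linear models. These works analyze particular estimators of means or fixed-dimensional parameters. Our lower bounds cover every estimator, biased or unbiased.

### 2.2 Estimation with a Known Covariate Distribution

For a correct logistic model with isotropic Gaussian covariates, Kong and Valiant [2018] estimate the optimal classification error from $O(\sqrt p)$ labels. Chen *et al.* [2024] obtain root-$n$ estimates of single coefficients when $p$ is proportional to $n$, for Gaussian and certain related designs. Theorem 1 shows that such guarantees for coefficients cannot extend to general pools and labels.

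The nearly linear lower bounds of Kong and Valiant [2018] concern passive sampling with unknown covariance. Balcan *et al.* [2012] allow active sampling and prove an $\Omega((p/\log p)^{1/3})$ bound for testing Gaussian halfspaces. We know of no earlier nearly linear lower bound for one logistic coefficient with a known pool and adaptive queries.

### 2.3 Estimation of Functionals

The worst Lipschitz functional of a Gaussian mean is as hard to estimate as the mean itself [Nemirovski, 2000; Koltchinskii and Zhilova, 2021]. Smooth functionals admit substantial bias reduction; see Chang and Kuchibhotla [2026] for recent results. Our task is to approach the worst Lipschitz behavior using only a well-conditioned logistic fit.

We borrow several ideas. Priors that differ only at high frequencies are standard in deconvolution [Fan, 1991]. Hiding information behind a Hadamard transform underlies Forrelation [Aaronson and Ambainis, 2015]. Secret sharing with simple decoders is studied by Bogdanov *et al.* [2016]. Energies with geometrically weakening feedback can imitate feedforward networks [Xie and Seung, 2003]. For the upper bound, we adapt the idea of cancelling bias with complex noise [Novick and Stefanski, 2002].

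## 3 Problem Setup

The pool consists of known vectors $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^p$ with fixed, unknown labels $y_i\in\{0,1\}$. Write $\mathbb P_N$ for the average over the pool, and let $g(t)=1/(1+e^{-t})$. The full-data estimator $\hat\beta_f$ solves
$$\mathbb P_N[\mathbf x\,g(\mathbf x^{\mathrm T}\beta)]=\mu,\qquad \mu=\mathbb P_N[\mathbf xy].\tag{1}$$
No model is assumed for the labels. Put $\Sigma_N(\beta)=\mathbb P_N[\dot g(\mathbf x^{\mathrm T}\beta)\mathbf x\mathbf x^{\mathrm T}]$.

**Assumption 1.** *$\mathbb P_N[\mathbf x\mathbf x^{\mathrm T}]\preceq\kappa^{-1}I$, and $\Sigma_N(\beta)\succeq\kappa I$ whenever $\|\beta\|\le2$.*

**Assumption 2.** *$\max_i\|\mathbf x_i\|^2\le\Lambda$.*

**Assumption 3.** *Equation (1) has a solution with $\|\hat\beta_f\|\le1$.*

Assumption 1 is a uniform version of the usual requirement of a nonsingular information matrix. It forces $\Lambda\ge4\kappa p$. Assumption 2 limits leverage, and $\Lambda=\infty$ is allowed. Only Assumption 3 involves the labels.

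An *active procedure* knows the pool, queries at most $n$ labels and returns an estimate $\tilde t$. It may be randomized and fully adaptive, and its computation is unrestricted. In particular, it may train any imputation model on the queried labels. Define
$$\mathcal R(n,p,\Lambda)=\sup_{\text{pool},\ \|\mathbf u\|=1}\ \inf_{\text{procedure}}\ \sup_{y}\ \big\{\mathbf E(\tilde t-\mathbf u^{\mathrm T}\hat\beta_f)^2\big\}^{1/2},$$
where pools of any size and their labels range over Assumptions 1–3. The assumptions are invariant under rotation, so taking $\mathbf u^{\mathrm T}\hat\beta_f$ to be a single coefficient gives the same quantity.

Throughout, $\kappa$ is fixed with $0<\kappa\le\kappa_0:=\dot g(8)/128$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute in lower bounds and depend only on $\kappa$ in upper bounds.

## 4 Estimation

### 4.1 Augmented Estimator

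Fix imputed values $m_i\in[0,1]$, draw $I_1,\dots,I_n$ uniformly with replacement, and set
$$\hat\mu=\mathbb P_N[\mathbf xm]+\frac1n\sum_{j=1}^n\mathbf x_{I_j}(y_{I_j}-m_{I_j}).$$
Let $\tilde\beta$ minimize $\mathbb P_N\log(1+e^{\mathbf x^{\mathrm T}\beta})-\hat\mu^{\mathrm T}\beta$ over the unit ball. This is a constrained, uniformly sampled version of the augmented estimator of Lee *et al.* [2024].

**Proposition 1.** *Under Assumptions 1 and 3, $\mathbf E\|\tilde\beta-\hat\beta_f\|^2\le\min\{4,\ p/(\kappa^3n)\}$.*

### 4.2 Lower Bound for All Active Procedures

Let $\ell_0=p$ and $\ell_{k+1}=\max\{1,\log\ell_k\}$. Let $\log^*p$ be the first $k$ with $\ell_k=1$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $p\ge C$, $n\ge1$, $1\le k\le\log^*p$ and $\Lambda\ge C\max\{p,\,nk\ell_k\}$, then*
$$\mathcal R(n,p,\Lambda)\ \ge\ C^{-k}\min\Big\{1,\sqrt{\frac p{n\ell_k}}\Big\}.$$
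*The bound holds on a pool that has an intercept and at most $C^k\max\{p,n\ell_k\}$ points.*

Taking $k=\log^*p$ and using Proposition 1 gives our main conclusion.

**Corollary 1.** *If $p\ge C$ and $\Lambda\ge C\max\{p,\,n\log^*p\}$, in particular if $\Lambda=\infty$, then*
$$C^{-\log^*p}\min\{1,\sqrt{p/n}\}\ \le\ \mathcal R(n,p,\Lambda)\ \le\ C\min\{1,\sqrt{p/n}\}.$$

The factor $C^{\log^*p}$ grows more slowly than every fixed iterate of the logarithm. It bounds the combined worst-case gain from targeting one coefficient, adapting the queries, learning an imputation model and correcting bias.

**Remark 1.** Let $\Lambda=Cp$, so that all leverages are at most a constant multiple of their average. For fixed $k$ and large $p$, Theorem 1 gives error at least $C^{-k}$ whenever $n\le p/(k\ell_k)$.

**Remark 2.** A least squares contrast equals $\mathbb P_N[(\mathbf u^{\mathrm T}S^{-1}\mathbf x)y]$, with $S=\mathbb P_N[\mathbf x\mathbf x^{\mathrm T}]$. On the same pools, its sample average is unbiased and has variance at most $1/(4\kappa n)$. The dependence on $p$ therefore comes from the link function.

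### 4.3 Threshold for the Root-$n$ Rate

The covariate norms in Theorem 1 grow with the budget. The next result shows that this is necessary.

**Theorem 2.** *Let $p\ge C$ and $Cp\le\Lambda<\infty$.*

*(a) If $n\le c\Lambda\log p$, then*
$$\mathcal R(n,p,\Lambda)\ge\min\{1,\sqrt{p/n}\}\,\exp\big\{-C\sqrt{(1+n/\Lambda)\log p}\big\}.$$

*(b) If $n\ge C\Lambda\log p$, then $c/\sqrt n\le\mathcal R(n,p,\Lambda)\le C/\sqrt n$. Algorithm 1 attains the upper bound.*

Thus the error remains $p^{-o(1)}\min\{1,\sqrt{p/n}\}$ as long as $n=o(\Lambda\log p)$. After decreasing $c$, it is at least $p^{1/4}/\sqrt n$ for $p\le n\le c\Lambda\log p$.

## 5 Hard Pools and Algorithm

### 5.1 Idea of the Construction

We encode one sign in $O(m)$ signs. An average of logistic functions recovers it with a constant margin. Yet revealing each encoded sign with probability $c/\log m$ leaks only $O(1/m)$ about it, in total variation.

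We then encode each of the new signs in the same way. Every layer replaces a logarithm by the logarithm of a logarithm, so about $\log^*p$ layers tolerate constant leakage at the bottom. The bottom signs are spread over dense covariate vectors, which prevents an adaptive learner from concentrating on them.

Finally, we add a small fraction of points whose labels are known in advance. They make equation (1) run the decoder. Each layer reduces the signal by a constant factor, which accounts for $C^{-\log^*p}$.

### 5.2 A Root-$n$ Algorithm

Identify $\mathbb C^p$ with $\mathbb R^{2p}$. Let $h>0$ be a small constant depending on $\kappa$. Choose a smooth odd function $\chi$ with bounded derivatives such that $\chi(v)=v$ for $|v|\le h$, $|\chi|\le2h$ and $0\le\chi'\le1$. Extend the link by
$$\tilde g(t+\mathrm iv)=g(t+\mathrm i\chi(v))+\mathrm i\{v-\chi(v)\}/4.$$
Let $\Omega$ be a smooth radial convex function that vanishes for $\|\beta\|\le3/2$ and has Hessian at least $\kappa I$ for $\|\beta\|\ge2$. Choose it with second and third derivatives bounded independently of $p$. Set
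$$G(\beta)=\mathbb P_N[\mathbf x\,\tilde g(\mathbf x^{\mathrm T}\beta)]+\nabla\Omega(\beta).$$
Section 7.6 shows that $G$ is invertible.

**Algorithm 1.** Estimating equation with complex weights

1. Draw $K\sim\mathrm{Poisson}(n/2)$. If $K>n$, return zero.
2. Draw $I_1,\dots,I_K$ uniformly with replacement and query their labels.
3. Draw independent angles $\vartheta_j$ with density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$, and put $\eta_j=2e^{\mathrm i\vartheta_j}$.
4. Solve $G(\beta)=(2/n)\sum_{j\le K}\eta_j\mathbf x_{I_j}y_{I_j}$ and return the real part of the solution.

## 6 Conclusion and Limitations

For bounded fits on well-conditioned pools with unrestricted leverage, we determined the minimax error for one logistic coefficient up to a factor $2^{O(\log^*p)}$. Under a leverage bound, we determined the budget for root-$n$ estimation up to a constant. A uniform guarantee that does substantially better must assume more about the covariates or the labels.

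We have not decided whether the factor $2^{O(\log^*p)}$ can be removed. The hard instances are misspecified and contain sparse covariate vectors, so the lower bounds do not apply to correct models or to sub-Gaussian designs. The constants are not optimized, and Algorithm 1 is shown to be optimal only in rate.

## 7 Supplementary Material

We write $\mathrm{TV}$ for total variation distance. For a vector, $\mathrm{av}$ is the average of its entries and $\|\cdot\|_{\rm av}$ is their root mean square. Scalar functions act entrywise.

### 7.1 Two Facts about Gaussian Observations

**Lemma 1.** *Suppose a procedure observes $\mathbf h_j^{\mathrm T}\mathbf v+\xi_j$ for $j\le n$. The $\xi_j$ are independent standard normal variables, and $\mathbf h_j$ may depend on the past. If $\sum_j\mathbf h_j\mathbf h_j^{\mathrm T}\preceq\alpha I$ on every run, the transcript can be simulated from one observation of $N(\mathbf v,I/\alpha)$, without knowing $\mathbf v$.*

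*Proof.* Append the observation $(\alpha I-\sum_j\mathbf h_j\mathbf h_j^{\mathrm T})^{1/2}\mathbf v+N(0,I)$. The likelihood ratio against $\mathbf v=0$ is then $\exp(\mathbf v^{\mathrm T}\mathbf S-\alpha\|\mathbf v\|^2/2)$ for a statistic $\mathbf S$, which is therefore sufficient. The ratio has null mean one for every $\mathbf v$, so $\mathbf S\sim N(0,\alpha I)$ under the null. Hence $\mathbf S/\alpha\sim N(\mathbf v,I/\alpha)$ under $\mathbf v$. ∎

Let $\psi$ be the probability density proportional to $(\sin t/t)^6$. It has a finite fourth moment. Its characteristic function $\hat\psi$ is nonnegative, continuously differentiable and supported on $[-6,6]$. For $\omega\ge7$, let $\nu_\pm^\omega$ have density $(1\pm\sin\omega t)\psi(t)$.

**Lemma 2.** *The laws $\nu_\pm^\omega$ have mean zero and the second and fourth moments of $\psi$. The mean of $\tanh$ under them is $\pm\tau(\omega)$, where $\tau(\omega)\ge ce^{-\pi\omega/2}$. For every $\alpha>0$,*
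$$\mathrm{TV}\big(\nu_+^\omega*N(0,1/\alpha),\ \nu_-^\omega*N(0,1/\alpha)\big)\le Ce^{-\omega^2/(200\alpha)}.$$

*Proof.* The moment claims follow from symmetry and $\hat\psi'(\omega)=0$. The identity $\tanh t=\int_0^\infty\sin(\xi t)/\sinh(\pi\xi/2)\,d\xi$ and Fubini's theorem give
$$\tau(\omega)=\frac12\int_0^\infty\frac{\hat\psi(\xi-\omega)}{\sinh(\pi\xi/2)}\,d\xi\ge ce^{-\pi\omega/2}.$$

Let $f$ be the difference of the two convolved densities. Up to a factor of modulus one,
$$\hat f(\xi)=\{\hat\psi(\xi-\omega)-\hat\psi(\xi+\omega)\}e^{-\xi^2/(2\alpha)}.$$
Its support has length at most 24 and lies in $|\xi|\ge\omega/7\ge1$. There, both $|\hat f|$ and $|\hat f'|$ are at most $C(1+\xi^2/\alpha)e^{-\xi^2/(2\alpha)}\le Ce^{-\xi^2/(4\alpha)}$. Cauchy–Schwarz and Plancherel's theorem give $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$, which finishes the proof. ∎

### 7.2 Encoding One Sign

**Lemma 3.** *There are absolute constants $c_1\in(0,1)$ and $r,L,C_0,m_*\ge1$, with $r$ a power of two, such that the following holds. For every power of two $m\ge m_*$, there are a matrix $W\in\mathbb R^{m\times rm}$ and laws $Q_\pm$ on $\{-1,1\}^{rm}$ with these properties.*

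*(a) $\|W\mathbf s\|_{\rm av}\le L\|\mathbf s\|_{\rm av}$ for all real $\mathbf s$, and each row of $W$ has Euclidean norm at most $L$.*

*(b) $\pm\,\mathrm{av}\tanh(W\mathbf s)\ge c_1$ almost surely under $Q_\pm$.*

*(c) If each entry of $\mathbf s$ is revealed independently with probability $\lambda\le1/(C_0\log m)$, the resulting laws under $Q_+$ and $Q_-$ are within distance $C_0/m$ in total variation.*

*Proof.* Let $H$ be the symmetric orthogonal Walsh–Hadamard matrix of order $m$, whose entries are $\pm m^{-1/2}$. Draw $U_1,\dots,U_m$ independently from $\nu_\pm^7$ and put $\mathbf Y=H\mathbf U$. For a small constant $\gamma$ and independent standard normal $\xi_{il}$, let
$$s_{il}=\operatorname{sign}(\gamma Y_i+\xi_{il}),\qquad i\le m,\ l\le r.$$
Let $\bar s_i$ be the average over $l$. Set $L=\sqrt{\pi/2}/\gamma$ and $W\mathbf s=LH\bar{\mathbf s}$. Property (a) is immediate.

*Decoding.* Index the columns of $H$ by a vector space over $\mathbb F_2$. Then
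$$\mathrm{av}\,\mathbf Y^4=m^{-2}\sum_{j_1+j_2+j_3+j_4=0}U_{j_1}U_{j_2}U_{j_3}U_{j_4}.$$
If two indices agree, so do the other two, and these terms contribute at most $3(\mathrm{av}\,\mathbf U^2)^2$. The contribution of distinct indices has second moment at most $Cm^3/m^4$. By Chebyshev's inequality, $\mathrm{av}\,\mathbf Y^4\le C$ except with probability $C/m$.

Given $\mathbf U$, the $\bar s_i$ are bounded and independent, with means $2\Phi(\gamma Y_i)-1$ and variances at most $1/r$. Here $\Phi$ is the standard normal distribution function. Also $|L\{2\Phi(\gamma t)-1\}-t|\le\gamma t^2$. Therefore, except with probability $C_r/m$,
$$\|W\mathbf s-\mathbf U\|_{\rm av}=\|L\bar{\mathbf s}-\mathbf Y\|_{\rm av}\le C\gamma+L\sqrt{2/r}.$$
Choose $\gamma$, and then $r$, to make this at most $\tau(7)/4$. Except with probability $C/m$, we also have $\pm\,\mathrm{av}\tanh\mathbf U\ge3\tau(7)/4$. So the inequality in (b), with $c_1=\tau(7)/2$, fails with probability at most $C/m$. Define $Q_\pm$ by conditioning on that inequality. This moves each law by at most $C/m$.

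*Hiding.* It suffices to treat the unconditioned laws with $\lambda=1/(C_0\log m)$. For $m_*$ large, at most $2\lambda rm$ entries are revealed, except with probability $1/m$. Fix such a set of entries, and reveal the real numbers $\gamma Y_i+\xi_{il}$ on it.

Change the laws of the $U_j$ from $\nu_+^7$ to $\nu_-^7$ one at a time. Given the other coordinates, each observation measures $U_j$ with coefficient $\pm\gamma/\sqrt m$. Lemma 1 applies with $\alpha=2\lambda r\gamma^2$. By Lemma 2, each change moves the law by at most $Cm^{-2}$ once $C_0$ is large. Summing the $m$ changes proves (c). ∎

### 7.3 From a Penalty to a Pool

Take finitely many vectors $\mathbf f_l\in\mathbb R^{p-1}$ and weights $w_l>0$ with
$$\sum_lw_l\le1,\qquad\sum_lw_l\mathbf f_l\mathbf f_l^{\mathrm T}\preceq4I.\tag{2}$$
Define
$$\operatorname{prox}(\theta)=\arg\min_{\mathbf b}\Big\{\tfrac12\|\mathbf b-\theta\|^2+\sum_lw_l\log\cosh(\mathbf f_l^{\mathrm T}\mathbf b)\Big\}.\tag{3}$$
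This map is nonexpansive and fixes zero, so $\|\operatorname{prox}(\theta)\|\le\|\theta\|$.

Given $a>0$ and an integer $N_0$, form a pool with two kinds of points.

- There are $N_0$ *dense points* $(1,\mathbf z_i)$, with $\mathbf z_i\in\{-1,1\}^{p-1}$. Their labels are $y_i=1\{c_2a\,\mathbf z_i^{\mathrm T}\theta+\xi_i>0\}$, where $c_2=\sqrt{2\pi}/4<1$ and the $\xi_i$ are independent standard normal variables.
- For each $l$, there are $N_0a^2w_l/16$ copies of each of four *public points*. These have covariate $(1,\pm2\mathbf f_l/a)$ and label 0 or 1. Their labels carry no information about $\theta$.

**Lemma 4.** *Let $\theta$ be random, with $\mathbf E\|\theta\|^3$ bounded by an absolute constant. Suppose that (2) holds, $a\le c$, $N_0\ge Cp$, and the numbers of copies are integers. The vectors $\mathbf z_i$ can be fixed so that the following hold.*

*(a) Assumption 1 holds with $\kappa_0$, and squared covariate norms are at most $\max\{p,\ 1+4\max_l\|\mathbf f_l\|^2/a^2\}$.*

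*(b) With probability at least $0.9$, Assumption 3 holds and*
$$\|\hat\beta_f-(0,a\operatorname{prox}(\theta))\|\le C\big(a^3+\sqrt{p/N_0}\big).$$

*(c) Suppose $\log p\le n\le N_0$, and disjoint sets $J$ of at most $n$ coordinates are prescribed. For each $J$ and each set $S$ of at most $n$ dense points, $\sum_{i\in S}\mathbf z_{iJ}\mathbf z_{iJ}^{\mathrm T}\preceq Cn\log(eN_0/n)I$.*

*Proof.* Draw the $\mathbf z_i$ independently and uniformly. We use three standard facts [Vershynin, 2018, Chapters 4 and 8]. For $N_0\ge Cp$, with probability at least $0.99$, the dense second moment matrix is at most $2I$. With the same probability, the empirical frequencies of all sets $\{|\mathbf x^{\mathrm T}\mathbf v|\ge t\}$ are within $1/32$ of their probabilities. Finally, a random sign matrix with at most $n$ rows and columns has norm above $C(\sqrt n+t)$ with probability at most $2e^{-t^2}$.

The last fact and a union bound over at most $p\binom{N_0}n$ submatrices give (c) with probability at least $0.99$.

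A random dense point satisfies $\mathbf E\mathbf x\mathbf x^{\mathrm T}=I$ and $\mathbf E(\mathbf x^{\mathrm T}\mathbf v)^4\le3\|\mathbf v\|^4$. For unit $\mathbf v$ and $\|\beta\|\le2$, the Paley–Zygmund and Chebyshev inequalities give
$$P(|\mathbf x^{\mathrm T}\mathbf v|\ge1/2)\ge3/16,\qquad P(|\mathbf x^{\mathrm T}\beta|\ge8)\le1/16.$$
Thus at least $N_0/16$ points satisfy the first event and not the second. Since $N\le2N_0$, we get $\Sigma_N(\beta)\succeq\kappa_0I$. By (2), the public points add at most $4I$ to the second moment matrix. This proves (a).

For (b), put $\mathbf b=\operatorname{prox}(\theta)$. Evaluate the gradient of the total logistic loss, divided by $N_0$, at $\beta^*=(0,a\mathbf b)$. The public points contribute exactly
$$\frac a4\Big(0,\ \sum_lw_l\mathbf f_l\tanh(\mathbf f_l^{\mathrm T}\mathbf b)\Big)=\frac a4(0,\theta-\mathbf b).$$
Both $g(t)$ and $\Phi(c_2t)$ equal $1/2+t/4+O(|t|^3)$. Given $\theta$, the mean contribution of the dense points is therefore $(a/4)(0,\mathbf b-\theta)$, up to a vector of norm $Ca^3\|\theta\|^3$. Its fluctuation has root mean square norm at most $\sqrt{p/N_0}$.

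The gradient consequently has expected norm at most $C(a^3+\sqrt{p/N_0})$. Apply Markov's inequality first to the choice of the $\mathbf z_i$ and then to $(\theta,\xi)$. We obtain a pool satisfying (a) and (c) on which, with probability at least $0.9$, the gradient has this order and $\|\beta^*\|\le1/2$. Strong convexity on the ball of radius two gives (b). ∎

We will use the following testing argument. Let $s$ be a uniform sign that determines a law for the labels. Suppose that, with probability at least $0.85$, Assumption 3 holds and $s\,\mathbf u^{\mathrm T}\hat\beta_f\ge\Delta$. Suppose also that every procedure's transcript laws under $s=\pm1$ are within distance $0.1$. Then its estimate fails to have sign $s$ with probability at least $0.45$. With probability at least $0.3$, Assumption 3 holds and the error is at least $\Delta$. Hence
$$\mathcal R\ge\Delta/2.\tag{4}$$

### 7.4 Proof of Theorem 1

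Since $\mathcal R$ is nonincreasing in $n$, we may increase $n$ if necessary and assume $nk\ell_k\ge p$. This changes the requirement on $\Lambda$ by at most a constant factor.

Put $\varepsilon=c_1/(8L)$. Fix $A\ge1$ with $1-\tanh(Ac_1/4-1)\le\varepsilon$. Then fix a negative power of two $\delta$ with
$$\delta\le\min\{1/4,\ \varepsilon/L,\ c_1/(4A),\ L^{-2},\ A^{-2}\}.$$
These are absolute constants. Let $T=k+1$ and $\sigma=\delta^T$.

**Step 1: a forest of signs.** Let $m_T$ be the least power of two that is at least $p^{2/3}$. For $t=T,\dots,1$, let $m_{t-1}$ be the least power of two that is at least $C_1\max\{1,\log m_t\}$, where $C_1=\max\{C_0^2,m_*,\delta^{-2}\}$. Induction gives $m_{T-j}\le C_2\ell_j$ for an absolute constant $C_2$.

Consider a tree with its root at level $T$ and leaves at level 0, in which a node at level $t$ has $rm_t$ children. Since $k\le\log^*p$, its number of leaves satisfies
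$$D\le p^{2/3}(C\log p)^T\le p^{3/4}\le n$$
for large $p$. Let $q$ be the power of two in $(\sigma p/8,\sigma p/4]$. For large $p$ it exceeds $p^{3/4}$, so $D$ divides $q$. Take $q/D\le p^{1/3}$ copies of the tree, and let $q_t$ be the total number of nodes at level $t$.

Give every root the same uniform sign $s$. Going downward, draw the signs of the children of a level-$t$ node $v$ from the law $Q_{s_v}$ of Lemma 3 with $m=m_t$. These draws are conditionally independent. Write $W_t$ for the associated matrix.

**Step 2: a penalty that decodes the forest.** Attach a real variable $B_v$ to every node, and a variable $Z_v$ to every internal node. At level $t$, give them the weights $\delta^{2t}/q_t$ and $\delta^{2t-1}/q_t$, respectively. The corresponding coordinate of $\mathbf b$ is the variable multiplied by the square root of its weight. This uses at most $2q\le p-1$ coordinates.

Let $\theta$ equal $s_v/\sqrt q$ at each leaf coordinate and zero elsewhere, so that $\|\theta\|=1$. Each internal node $v$ at level $t$, with children $\mathrm{ch}(v)$, contributes the following terms to the penalty in (3):
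$$\frac{\delta^{2t-1}}{q_t}\,\mathrm{av}\log\cosh\big(W_tB_{\mathrm{ch}(v)}-Z_v\big)+\frac{\delta^{2t}}{q_t}\log\cosh(AZ_v-B_v).\tag{5}$$
These define the pairs $(\mathbf f_l,w_l)$. The weights sum to at most $\sum_{j\ge1}\delta^j\le1$. By Lemma 3(a),
$$\sum_lw_l(\mathbf f_l^{\mathrm T}\mathbf b)^2\le\big(2+2\delta\max\{L^2,A^2\}\big)\|\mathbf b\|^2\le4\|\mathbf b\|^2.$$
Thus (2) holds. Each internal node has at least $\delta^{-2}$ children, so every variable has weight at least $1/q$. Consequently,
$$\|\mathbf f_l\|^2\le Cq,\qquad w_l\ge\delta/q.\tag{6}$$

At the minimizer of (3), divide each stationarity equation by the weight of its variable. For leaves, this gives $B_v-s_v=-\rho_v$. For internal nodes, it gives
$$Z_v-\mathrm{av}\tanh(W_tB_{\mathrm{ch}(v)}-Z_v)=-\delta A\tanh(AZ_v-B_v),\tag{7}$$
$$B_v-\tanh(AZ_v-B_v)=-\rho_v.\tag{8}$$
Here $\rho_v$ is the feedback from the parent, and it is zero at roots. On the children of a level-$t$ node $v$,
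$$\rho_{\mathrm{ch}(v)}=\delta\,rW_t^{\mathrm T}\tanh(W_tB_{\mathrm{ch}(v)}-Z_v).$$
The matrix $rW_t^{\mathrm T}$ is the adjoint of $W_t$ for the averaged inner products. Since $|\tanh|\le1$, we always have $\|\rho_{\mathrm{ch}(v)}\|_{\rm av}\le\delta L\le\varepsilon$.

We show by upward induction that
$$|B_v-s_v|\le\varepsilon+|\rho_v|.\tag{9}$$
This holds at leaves. If it holds at the children of $v$, then $\|B_{\mathrm{ch}(v)}-s_{\mathrm{ch}(v)}\|_{\rm av}\le2\varepsilon$. Lemma 3 yields
$$s_v\,\mathrm{av}\tanh(W_tB_{\mathrm{ch}(v)})\ge c_1-2L\varepsilon=3c_1/4.$$
The left side of (7) has slope between 1 and 2 as a function of $Z_v$. The right side has absolute value at most $c_1/4$. Comparing with $Z_v=0$ gives $s_vZ_v\ge c_1/4$.

The left side of (8) has slope at least one as a function of $B_v$. By the choice of $A$, its absolute value at $B_v=s_v$ is at most $\varepsilon$. This proves (9).

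In particular, $sB_v\ge1/2$ at every root. Let $\mathbf u_0$ be the unit vector equal to $q_T^{-1/2}$ on the coordinates of the root variables $B_v$. Then
$$s\,\mathbf u_0^{\mathrm T}\operatorname{prox}(\theta)\ge\sigma/2.\tag{10}$$

**Step 3: the pool.** Choose powers of two $a^2$ and $N_0$ within a factor two of
$$c_3\frac q{nk\ell_k}\qquad\text{and}\qquad C_3\frac p{a^2\sigma^2},$$
respectively. Here $C_3$ is large, and $c_3$ is then chosen small. We have $a^2\le c_3\sigma$ and $N_0\ge n$. By (6), the numbers $N_0a^2w_l/16$ are powers of two that are at least one.

Apply Lemma 4, taking the sets $J$ to be the leaf sets of the trees. The error in Lemma 4(b) is at most $a\sigma/4$. With $\mathbf u=(0,\mathbf u_0)$, (10) shows that, with probability at least $0.9$, Assumption 3 holds and
$$s\,\mathbf u^{\mathrm T}\hat\beta_f\ge a\sigma/4.\tag{11}$$
Squared covariate norms are at most $\max\{p,Cq/a^2\}\le Cnk\ell_k$. The pool has at most $Cnk\ell_k\sigma^{-3}$ points, which gives the stated bound on its size.

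**Step 4: adaptive queries do not reveal $s$.** Whenever a dense point is queried, give the procedure the real number $c_2a\,\mathbf z_i^{\mathrm T}\theta+\xi_i$. We may assume that no point is queried twice.

Change the root signs from $+1$ to $-1$ one tree at a time. For one such change, condition on the leaves of all other trees. By Lemmas 4(c) and 1, the transcript can be simulated from independent observations $N(s_v,1/\alpha)$ of the leaves of the changed tree, where
$$\alpha=\frac{Ca^2n\log(eN_0/n)}q\le Cc_3\log(1/c_3)\,\frac{\ell_{k+1}}{\ell_k}.$$
We used $\log(eN_0/n)\le C(k+\ell_{k+1})+\log(1/c_3)$. Since $\ell_{k+1}^3\le C\ell_k$ and $m_0\le C_2\ell_{k+1}$, a small $c_3$ ensures $\sqrt\alpha\le1/m_0$.

Let $\lambda_t$ be the total variation distance between the laws of the noisy leaves below a level-$t$ node, given its two possible signs. We claim that $\lambda_t\le C_0/m_t$. At leaves, $\lambda_0\le\sqrt\alpha$, so the claim holds.

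Any two laws at distance $\lambda$ can be written as $(1-\lambda)P+\lambda P_\pm$ with a common $P$. The observations below a level-$t$ node can therefore be simulated after revealing each child's sign independently with probability $\lambda_{t-1}$. By induction,
$$\lambda_{t-1}\le C_0/m_{t-1}\le1/(C_0\log m_t).$$
Lemma 3(c) now proves the claim.

Summing over the trees, the transcript laws under $s=\pm1$ are within distance $p^{1/3}C_0/m_T\le C_0p^{-1/3}\le0.1$. By (4) and (11),
$$\mathcal R\ge a\sigma/8\ge c\,\sigma^{3/2}\sqrt{\frac p{nk\ell_k}}\ge C^{-k}\sqrt{\frac p{n\ell_k}}.\qquad∎$$

### 7.5 Proof of the Lower Bounds in Theorem 2

For (a), it suffices to show that, for $\Lambda\ge Cp$ and $n\le c\Lambda\log p$,
$$\mathcal R\ge c\sqrt{p/\Lambda}\,\exp\{-C\sqrt{n\log p/\Lambda}\}.\tag{12}$$
Indeed, $\mathcal R$ is nondecreasing in $\Lambda$, and (a) follows by applying (12) with $\min\{\Lambda,\max(n,Cp)\}$ in place of $\Lambda$.

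Let $\omega=7+80\sqrt{n\log p/\Lambda}$ and $\tau=\tau(\omega)$. For a small constant $c_4$, choose powers of two
$$\delta\in(\tau/8,\tau/4],\qquad q\in(c_4\delta^2p/2,\ c_4\delta^2p],\qquad a^2\in[8q/\Lambda,\ 16q/\Lambda).$$
By Lemma 2, if $c$ is small and $p$ is large, $q\delta^4$ exceeds any prescribed constant.

Given a uniform sign $s$, draw $U_1,\dots,U_q$ independently from $\nu_s^\omega$. For $j\le q$, put $\theta_j=U_j/\sqrt q$, $\mathbf f_j=\sqrt q\,\mathbf e_j$ and $w_j=\delta/q$. Set the remaining coordinates of $\theta$ to zero. Condition (2) and the moment condition of Lemma 4 hold.

The numbers $B_j=\sqrt q\operatorname{prox}(\theta)_j$ satisfy $B_j=U_j-\delta\tanh B_j$. Hence $|B_j-U_j+\delta\tanh U_j|\le\delta^2$. By Chebyshev's inequality, with probability at least $0.95$,
$$-s\,\mathrm{av}\,B\ge\delta\tau-\delta^2-C/\sqrt q\ge2\delta^2.$$
The quantity $-\mathrm{av}\,B$ is a unit contrast of $\operatorname{prox}(\theta)$. Apply Lemma 4 with $N_0$ a sufficiently large power of two. The pool satisfies Assumption 2. Since $a^2\le16c_4\delta^2$, with probability at least $0.85$ Assumption 3 holds and $s\,\mathbf u^{\mathrm T}\hat\beta_f\ge a\delta^2$.

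Change the laws of the $U_j$ one at a time. Each query measures $U_j$ with coefficient at most $a/\sqrt q$ in absolute value, so Lemma 1 applies with $\alpha=16n/\Lambda$. By Lemma 2, the two transcript laws are within distance $Cq\,e^{-\omega^2/(200\alpha)}\le C/p$. Now (4) gives $\mathcal R\ge a\delta^2/2\ge c\delta^3\sqrt{p/\Lambda}$, which proves (12).

For the lower bound in (b), use Lemma 4 with no public points, $\theta=s\mathbf e_1$, $a=c/\sqrt n$ and large $N_0$. By Lemma 1, the transcript laws are within distance $a\sqrt n\le0.1$. Then (4) gives $\mathcal R\ge c/\sqrt n$. ∎

### 7.6 Proof of the Upper Bounds

*Proof of Proposition 1.* Strong convexity on the unit ball gives $\|\tilde\beta-\hat\beta_f\|\le\|\hat\mu-\mu\|/\kappa$. Moreover, $\mathbf E\|\hat\mu-\mu\|^2\le\mathbb P_N\|\mathbf x\|^2/n\le p/(\kappa n)$. Both $\tilde\beta$ and $\hat\beta_f$ lie in the unit ball. ∎

*Proof of the upper bound in Theorem 2(b).* The event $K>n$ contributes at most $e^{-cn}$ to the mean squared error. We therefore analyze the algorithm without this cutoff, and write $n$ for the Poisson mean.

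**Step 1: the inverse map.** The real Jacobian of $\tilde g$ at $t+\mathrm iv$ is within $Ch$ of
$$\operatorname{diag}\big\{\dot g(t),\ \dot g(t)\chi'(v)+(1-\chi'(v))/4\big\}\succeq\dot g(t)I_2.$$
For small $h$, Assumption 1 and the choice of $\Omega$ show that the symmetric part of the Jacobian of $G$ is at least $(\kappa/2)I$ everywhere. Thus $G$ is strongly monotone and has a smooth, $(2/\kappa)$-Lipschitz inverse $F$. This inverse commutes with complex conjugation, and $F(\mu)=\hat\beta_f$.

Fix any $\zeta\in\mathbb C^p$. Let $\beta=F(\zeta)$, let $J$ be the Jacobian of $G$ at $\beta$, and put $R(\mathbf d)=G(\beta+\mathbf d)-G(\beta)-J\mathbf d$. The Jacobian is $C\sqrt\Lambda$-Lipschitz, so
$$\|R(\mathbf d)-R(\mathbf d')\|\le C\sqrt\Lambda\,\max\{\|\mathbf d\|,\|\mathbf d'\|\}\,\|\mathbf d-\mathbf d'\|.\tag{13}$$

Let $\mathbf X=\mathbf x_Iy_I$ with $I$ uniform, and let $\eta$ be one complex weight. Then $\mathbf E\eta=1$ and $\mathbf E\eta^j=0$ for all $j\ge2$. The increment $\mathbf d=F(\zeta+\eta\mathbf X/n)-F(\zeta)$ satisfies
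$$J\mathbf d+R(\mathbf d)=\eta\mathbf X/n,\qquad\|\mathbf d\|\le C\|\mathbf X\|/n.\tag{14}$$

**Step 2: fluctuations.** Let $V$ be the supremum of $\mathbf E\langle\mathbf e,\mathbf d\rangle^2$ over unit $\mathbf e\in\mathbb R^{2p}$. With $\mathbf e'=J^{-\mathrm T}\mathbf e$, Taylor's theorem and Cauchy–Schwarz give
$$|\langle\mathbf e',R(\mathbf d)\rangle|\le C\|\mathbf d\|\big(\mathbb P_N[|\mathbf x^{\mathrm T}\mathbf e'|^2|\mathbf x^{\mathrm T}\mathbf d|^2]\big)^{1/2}+C\|\mathbf d\|^2.$$
For each pool point, $\mathbf E|\mathbf x_i^{\mathrm T}\mathbf d|^2\le2\Lambda V$. So (14) implies
$$V\le C/n^2+C(\Lambda/n)^2V+C\Lambda^2/n^4.$$
Since $n\ge C\Lambda$, we obtain $V\le C/n^2$, uniformly in $\zeta$.

Let the sampled points arrive at the times $t_j$ of a Poisson process of rate $n$. Define
$$\zeta_t=(1-t)\mu+\frac1n\sum_{t_j\le t}\eta_j\mathbf X_j,\qquad0\le t\le1.$$
The estimator is $\operatorname{Re}F(\zeta_1)$. For fixed $t$, the jumps of the Doob martingale of $\langle\mathbf e,F(\zeta_t)\rangle$ are averages of increments of the form (14). They are bounded by $C\sqrt\Lambda/n$, and the predictable quadratic variation is at most $C/n$. In particular, every unit contrast of the estimator has variance at most $C/n$.

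A martingale with jumps at most $b$ and predictable quadratic variation at most $v$ deviates by $x$ with probability at most $2\exp\{-x^2/(2v+2bx)\}$ [van de Geer, 1995]. By conjugation symmetry, $\mathbf E\operatorname{Im}F(\zeta_t)=0$. Hence, for every $i$ and $t$,
$$P\big(|\operatorname{Im}\mathbf x_i^{\mathrm T}F(\zeta_t)|>h/2\big)\le2e^{-cn/\Lambda}.\tag{15}$$
The same argument applies to $\|\zeta_t-\mu\|$, which has mean at most $2\sqrt{\Lambda/n}$ and changes by at most $2\sqrt\Lambda/n$ when a point is added. It gives
$$P(\|F(\zeta_t)\|>5/4)\le2e^{-cn/\Lambda}.\tag{16}$$

**Step 3: bias.** Dynkin's formula and (14) yield
$$\mathbf EF(\zeta_1)-F(\mu)=\int_0^1\mathbf E\mathcal A(\zeta_t)\,dt,\qquad \mathcal A(\zeta)=n\mathbf E\mathbf d-J^{-1}\mu=-nJ^{-1}\mathbf ER(\mathbf d).$$
By (13), we always have $\|\mathcal A(\zeta)\|\le Cp\sqrt\Lambda/n$.

Suppose now that $\|\beta\|\le5/4$. Let $\mathcal B$ be the set of points with $|\operatorname{Im}\mathbf x_i^{\mathrm T}\beta|>h/2$, and put $M=\mathbb P_N[1_{\mathcal B}\|\mathbf x\|^2]$. On the ball $\|\mathbf v\|\le h/(2\sqrt\Lambda)$, define
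$$G^\circ(\mathbf v)=\mathbb P_N\Big[\mathbf x\Big(1_{\mathcal B^c}\{g(\mathbf x^{\mathrm T}(\beta+\mathbf v))-g(\mathbf x^{\mathrm T}\beta)\}+1_{\mathcal B}\,\mathbf x^{\mathrm T}\mathbf v/4\Big)\Big].$$
This map is holomorphic, and it is strongly monotone by the calculation in Step 1. Its image therefore contains a ball of radius $c/\sqrt\Lambda$ about zero. Since $n\ge C\Lambda$, the equation $G^\circ(\mathbf d^\circ)=z\mathbf X/n$ has a solution $\mathbf d^\circ(z)$ that is holomorphic for $|z|<3$ and has norm at most $C\|\mathbf X\|/n$.

Let $R^\circ$ be $G^\circ$ minus its linear part. The function $R^\circ(\mathbf d^\circ(z))$ is holomorphic and vanishes to second order at zero. Because $\mathbf E\eta^j=0$ for $j\ge2$,
$$\mathbf ER^\circ(\mathbf d^\circ(\eta))=0.$$

At these small increments $\Omega$ vanishes, so $G(\beta+\cdot)-G(\beta)$ and $G^\circ$ differ only through points in $\mathcal B$. Writing $\mathbf d^\circ=\mathbf d^\circ(\eta)$, Cauchy–Schwarz and strong monotonicity give
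$$\|\mathbf d-\mathbf d^\circ\|\le C\sqrt M\,\|\mathbf X\|/n,\qquad\|R(\mathbf d^\circ)-R^\circ(\mathbf d^\circ)\|\le C\sqrt{M\Lambda}\,\|\mathbf X\|^2/n^2.$$
Together with (13), these imply $\|\mathcal A(\zeta)\|\le C\sqrt M\,p\sqrt\Lambda/n$.

At $\zeta=\zeta_t$, (15) gives $\mathbf EM\le Cpe^{-cn/\Lambda}$. Using (16) for the remaining case, the bias is at most
$$Cp^{3/2}n^{-1/2}e^{-cn/\Lambda}.$$
This is at most $C/\sqrt n$ when $n\ge C\Lambda\log p$. Combining it with the variance bound completes the proof. ∎
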